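# COMPOSITE OBJECTIVE FUNCTIONS WITH AT MOST TWO LOCAL MINIMUM VALUES

Claude

*Autonomous unpublished manuscript*

Résumé. — *On étudie les fonctions $f$ dont toutes les composées avec des fonctions convexes prennent au plus deux valeurs en leurs minima locaux. Si $f$ est de classe $C^1$ sans point stationnaire, on retrouve les conditions de Bereanu. En revanche, pour tout $m\ge2$, il existe une telle fonction lipschitzienne de $m$ variables qui n'est le minimum (atteint) d'aucune famille dénombrable de fonctions quasi-convexes. Pour l'approcher à $\varepsilon$ près, $\varepsilon$ petit, il en faut au moins $\varepsilon^{-cm}$, et l'ordre de cet exposant est optimal. On donne aussi un exemple semi-algébrique en quatre variables et des applications.*

**1.** A criterion $f$ must often be fixed before the convex objectives $u_1,\dots,u_m$ to which it will be applied are known. Bereanu [4, Theorem 3], completing a result of Mangasarian [10], showed that $f\circ u$ is quasi-convex for all such $u$ exactly when $f$ is increasing and quasi-convex. He proved an analogous statement for strict quasi-convexity, which makes every local minimum global. The sufficiency part now underlies modelling languages [1].

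An analyst may accept a little less, for instance one non-global local minimum value. This can be guaranteed by taking for $f$ the minimum of two increasing, strictly quasi-convex functions. The problem then splits into two problems of the previous kind (see [12] for methods of this type). If Bereanu's characterization extended, every criterion with this guarantee would be a minimum of two, or at least of finitely many, quasi-convex functions.

This note shows how far such an extension is possible. For continuous $f$, monotonicity remains necessary. For $f$ of class $C^1$ without stationary points, so does quasi-convexity (Theorem 1). Without smoothness the extension fails. We construct three kinds of functions, all of whose composites have at most two local minimum values, and at most two local minimizers when the $u_i$ are strictly convex:

- a symmetric piecewise linear function of $m\ge3$ variables which needs exactly $m$ quasi-convex pieces (Theorem 2);
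- for each $m\ge2$, a Lipschitz function which needs a continuum of pieces, and $\varepsilon^{-cm}$ pieces for approximation within a small $\varepsilon$ (Theorem 3);
- a semi-algebraic function of four variables which needs a continuum of pieces (Theorem 4).

Apart from the value of the absolute constant $c$, no Lipschitz function is worse than the second example. One property of convex programming nevertheless survives: the number of constraints whose removal improves the optimum stays bounded (Theorem 5).

The nearest earlier results known to us concern sets. Valentine [11] proved that a closed plane set is a union of three convex sets if, among any three of its points, two are joined by a segment in the set. This has no analogue in $R^4$, as one sees by notching the edges of a neighbourly polytope (see [8]), and we borrow that device. Those results concern visibility within a single set. Here we must control local minima at all levels, for all $u$.

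**2. Functions of finite modality.** Concave components can be made convex by a change of sign. We therefore call $u:X\to R^m$ *admissible* if $X$ is a convex subset of some $R^n$ and all the $u_i$ are convex. "Increasing" means non-decreasing in each variable. We write $e_i$ for the unit vectors and $e$ for their sum.

A function $f:R^m\to R$ is *$k$-modal* if, for every admissible $u$, the function $F=f\circ u$ takes at most $k$ values at its local minimizers in $X$. By [4], an increasing, strictly quasi-convex function is 1-modal. A minimum of $k$ such functions is $k$-modal, because a local minimizer of a minimum is a local minimizer of each term active there.

The minimum of an infinite family is always understood to be attained at each point. For a cube $Q$, let $N_Q(f,\varepsilon)$ be the least number of quasi-convex functions $f_i$ with $|f-\min_i f_i|\le\varepsilon$ on $Q$. The $f_i$ need not be monotone or continuous.

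**Theorem 1.** *Let $f$ be continuous and $k$-modal for some finite $k$. Then $f$ is increasing. If moreover $f$ is of class $C^1$ and $\nabla f$ never vanishes, then $f$ is pseudo-convex, hence 1-modal.*

*Proof. Monotonicity.* Suppose $f(y+re_i)<f(y)$ with $r>0$. Choose $k+1$ distinct numbers strictly between these values, and let $r_0,\dots,r_k$ be the first positive arguments at which $t\mapsto f(y+te_i)$ takes them. On the simplex $x\ge0$, $\sum x_j=1$, put $u(x)=y+(\max_j r_jx_j)e_i$. The $k+1$ vertices are local minimizers with distinct values, a contradiction.

*Quasi-convexity.* Suppose that $f$ exceeds $\max(f(y),f(y'))$ somewhere on $[y,y']$. Put
$$\varphi(x,z)=f(y+x(y'-y)+ze),$$
so that $\varphi_z>0$. Let $x^*$ be the largest maximizer of $\varphi(\cdot,0)$ on $[0,1]$. On a small closed interval centred at $x^*$, the level curve through $(x^*,0)$ is the graph of a $C^1$ function $h\ge0$. It satisfies $h(x^*)=0$, and $h>0$ to the right of $x^*$.

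For small $0<\sigma_0<\dots<\sigma_k$, every minimizer of $h(x)-\sigma_jx$ on this interval is interior, and so satisfies $h'=\sigma_j$. Choose one minimizer $x_j$ for each $j$. No point minimizes two of these functions. It follows that $x_0<\dots<x_k$ and
$$\sigma_j<\frac{h(x_{j+1})-h(x_j)}{x_{j+1}-x_j}<\sigma_{j+1}.$$
Here $\sigma_j$ is the value of $-\varphi_x/\varphi_z$ at $(x_j,h(x_j))$.

Move these points slightly in the vertical direction, so that the values of $\varphi$ become distinct and the inequalities persist for the new values of $-\varphi_x/\varphi_z$. The polygonal function $g$ through the new points is convex. At each $x_j$, the function $\varphi(x,g(x))$ has negative left derivative and positive right derivative, where these are defined. Thus the admissible map $u(x)=y+x(y'-y)+g(x)e$ gives $k+1$ local minimum values, a contradiction.

*Pseudo-convexity.* If $f(y')<f(y)$, quasi-convexity gives $\nabla f(y)\cdot(y''-y)\le0$ for all $y''$ near $y'$. Since $\nabla f(y)\ne0$, we obtain $\nabla f(y)\cdot(y'-y)<0$. ∎

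**3. A sufficient condition for 2-modality.** Let $\Phi$ be a real function on a convex set $K\subset R^d$. A *slope system* for $\Phi$ assigns to each $a\in K$ a non-empty compact convex set $\Gamma(a)$ such that
$$\limsup_{h\downarrow0}\frac{\Phi(a+h(a'-a))-\Phi(a)}h\le\max_{p\in\Gamma(a)}p\cdot(a'-a)\qquad(a'\in K).\tag{1}$$
This is an upper convex approximation in the sense of Pshenichnyi. An *element* is a pair $(a,p)$ with $p\in\Gamma(a)$. For two elements put
$$B=\Phi(a')-\Phi(a)-p\cdot(a'-a),\qquad B'=\Phi(a)-\Phi(a')-p'\cdot(a-a').$$
Then $B+B'=(p-p')\cdot(a-a')$. The two elements are *concordant* if $B+B'>0$ or $B=B'=0$. This holds in particular if $B,B'\ge0$. The system is *good* if among any three elements two are concordant.

**Lemma 1.** *Let $\Phi$ have a good slope system. In each of the following cases $f$ is 2-modal, and $f\circ u$ has at most two local minimizers whenever the $u_i$ are strictly convex.*

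(a) *$K=R^m$, $f=\Phi$ is increasing, and no $\Gamma(a)$ contains $0$.*

(b) *$K$ is compact, $\Phi$ has Lipschitz constant $\Lambda>0$, $m=d+1$, and*
$$f(y_0,y)=y_0+2\Lambda\,e\cdot y+\min_{a\in K}\{\Phi(a)+\Lambda|y-a|\}.\tag{2}$$

*Proof.* In both cases
$$F(x)=\min\{\Phi(a)+G(x,a):(x,a)\in S\}$$
with $S$ and $G$ convex. In (a), take $G=0$ and $S=\{(x,a):x\in X,\ a\ge u(x)\}$. In (b), write the admissible map as $(u_0,u)$, and take $S=X\times K$ and
$$G(x,a)=u_0(x)+2\Lambda\,e\cdot u(x)+\Lambda|u(x)-a|.$$
This is convex because $2e\cdot y+|y-a|$ is jointly convex and increasing in $y$.

Let $x$ be a local minimizer of $F$, and let $a$ attain the minimum. Moving from $(x,a)$ towards $(x',a')\in S$ and using (1), we find
$$\max_{p\in\Gamma(a)}p\cdot(a'-a)+G(x',a')-G(x,a)\ge0 .$$
The expression is affine in $p$, which ranges over a compact convex set, and convex in $(x',a')$. By the minimax theorem [7], a single $p\in\Gamma(a)$ satisfies
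$$p\cdot(a'-a)+G(x',a')-G(x,a)\ge0\qquad\text{for all }(x',a')\in S.\tag{3}$$

Among three local minimizers, two, say $x$ and $x'$, receive concordant elements in this way. Their inequalities (3) give
$$F(x')-F(x)\ge B,\qquad F(x)-F(x')\ge B'.$$
Hence $B=B'=0$ and $F(x)=F(x')$, and (3) is an equality at $(x',a')$.

Suppose now that the components are strictly convex and $x\ne x'$. In case (b), the left side of (3) is negative at the midpoint $(\bar x,\bar a)$. In case (a), $\bar a>u(\bar x)$ in every coordinate, so (3) fails at $(\bar x,\bar a-hp)$ for small $h>0$. Thus $x=x'$. ∎

The function (2) is Lipschitz and strictly increasing in each variable. On $R\times K$ it equals $y_0+2\Lambda\,e\cdot y+\Phi(y)$. Define the *defect* of a pair $z,z'\in K$ as
$$\Phi\Big(\frac{z+z'}2\Big)-\frac{\Phi(z)+\Phi(z')}2 .$$
Let $Q$ be a cube containing all the points $\hat z=(-2\Lambda\,e\cdot z-\Phi(z),\,z)$, $z\in K$.

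**Lemma 2.** *Let $f$ be given by (2), let $\varepsilon\ge0$, and suppose all pairs of distinct points of $Z\subset K$ have defect greater than $2\varepsilon$. Then every family of quasi-convex functions with $|f-\min f_i|\le\varepsilon$ on $Q$ has cardinality at least that of $Z$.*

*Proof.* We have $f(\hat z)=0$, and the value of $f$ at the midpoint of $\hat z,\hat z'$ is the defect. Each $\hat z$ satisfies $f_i(\hat z)\le\varepsilon$ for some $i$. If two points shared an index, we would have $f_i\le\varepsilon$, and so $f\le2\varepsilon$, at their midpoint. ∎

**4. Rank-dependent and self-similar functions.** For a vector $\xi$ with at least three coordinates, let $\xi_{(1)}\ge\xi_{(2)}\ge\xi_{(3)}$ be the three largest. Put
$$A=3\xi_{(1)}+6\xi_{(2)}-1,\qquad C=4\xi_{(1)}+4\xi_{(2)}+\xi_{(3)},\qquad H=\max(A,C).\tag{4}$$
The function $C$ is a maximum of linear forms, hence convex.

Let $\xi=\xi(a)$ depend affinely on $a\in R^d$. Let $\Phi_0\ge C\circ\xi$ be a finite convex function, and put $\Phi=\max(\Phi_0,A\circ\xi)$. Call $a$ *exceptional* if $A(\xi(a))\ge\Phi_0(a)$. At such a point $A\ge C$, that is,
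$$2\xi_{(2)}\ge\xi_{(1)}+\xi_{(3)}+1.\tag{5}$$
In particular $\xi_{(2)}>\xi_{(3)}$, so the two largest coordinates have a well-defined, locally constant pair of indices $\{i,j\}$. Order them so that $\xi_i(a)\ge\xi_j(a)$, and put
$$G_a=\max(\Phi_0,\ 3\xi_i+6\xi_j-1).$$
For the other points put $G_a=\Phi_0$. In both cases $G_a$ is convex, $G_a(a)=\Phi(a)$, and $\Phi\le G_a$ near $a$. Hence $\Gamma(a)=\partial G_a(a)$ is a slope system.

**Lemma 3.** *This slope system is good.*

*Proof.* The inequality $G_a(a')\le\Phi(a')$ implies $B\ge0$. It is obvious if $a$ is not exceptional. If $a$ is exceptional with ordered pair $(i,j)$, it holds in two cases:

- $\xi_i(a')\ge\xi_j(a')$. Then $\xi_i\le\xi_{(1)}$ and $\xi_j\le\xi_{(2)}$ at $a'$.
- $a'$ is exceptional with a pair other than $\{i,j\}$. Then at $a'$ we have $3\xi_i+6\xi_j\le6\xi_{(1)}+3\xi_{(3)}\le3\xi_{(1)}+6\xi_{(2)}$, by (5).

Take three points. If two are exceptional with different pairs, the second case gives $B,B'\ge0$. Otherwise all the exceptional ones have the same pair, say $\{1,2\}$. Label an exceptional point by its index $i$. Label any other point 1 if $\xi_1\ge\xi_2$ there, and 2 if not. Two points have the same label, and for them the first case gives $B,B'\ge0$. ∎

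**Theorem 2.** *For $m\ge3$, the function $H$ on $R^m$ is 2-modal. It is the minimum of $m$ increasing convex functions, and is not the minimum of fewer than $m$ quasi-convex functions.*

*Proof.* Apply Lemma 3 with $\xi(a)=a$ and $\Phi_0=C$. Every slope has coordinate sum 9, so Lemma 1(a) applies. Next,
$$H=\min_i\ \max\Big\{C,\ 3(\xi_{(1)}+\xi_{(2)})+3\max_{l\ne i}\xi_l-1\Big\}.$$
Finally, $H(4e_i)=16$, while $H(2e_i+2e_j)=17$ for $i\ne j$. A quasi-convex majorant of $H$ can therefore agree with $H$ at only one of the points $4e_i$. ∎

We now repeat this function at all scales.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For every $m\ge2$ there are a Lipschitz, strictly increasing, 2-modal function $f$ on $R^m$ and a cube $Q$ such that:*

(i) *every family of quasi-convex functions with minimum $f$ has at least the cardinality of the continuum;*

(ii) *$N_Q(f,\varepsilon)\ge\varepsilon^{-cm}$ for all sufficiently small $\varepsilon$.*

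*On the other hand, $N_Q(f,\varepsilon)=O(\varepsilon^{-m})$ for every Lipschitz $f$ and every cube $Q$.*

*Proof.* For the last assertion use the functions $f(z)+\Lambda|y-z|$, where $\Lambda$ is a Lipschitz constant and $z$ runs over a grid of mesh proportional to $\varepsilon$. For the construction put $d=m-1$. All constants in the $O$-terms below are absolute.

*a) A finite configuration.* We need a set $V$ of at least two unit vectors in $R^d$, at mutual distances at least 1, together with affine functions $\lambda_v$ such that
$$\lambda_v(v)=1,\quad|\lambda_v(v')|\le0.01,\quad|\nabla\lambda_v|\le1,\quad|\nabla\lambda_v-\nabla\lambda_{v'}|^2\le2.02\qquad(v\ne v').$$
One choice is $V=\{\pm e_1\}$ with $\lambda_v(a)=(1+v\cdot a)/2$.

Another is a set with $|v\cdot v'|\le0.01$, with $\lambda_v(a)=v\cdot a$. As in [6], we find it at random. Two independent uniform vectors in $\{\pm d^{-1/2}\}^d$ violate this inequality with probability at most $2\exp(-d/20000)$, by Hoeffding's inequality. So such a set exists with $\lfloor\exp(d/40000)\rfloor$ members. The larger of the two choices satisfies $\log|V|\ge c_1m$ with an absolute $c_1>0$.

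*b) One generation.* Let $\xi(a)$ have the coordinates $100\lambda_v(a)$, $v\in V$, and one further coordinate equal to 0. Put
$$\Phi_1(a)=\max\{|a|^2,\ H(\xi(a))/425\}=|a|^2+\psi(a).$$
Lemma 3, with $\Phi_0=\max(425|a|^2,\,C\circ\xi)$, gives the good slope system $\Gamma_1(a)=\partial G_a(a)/425$ for $\Phi_1$.

Let $D$ be the closed set where $H(\xi(a))\ge425|a|^2$. Off $D$ we have $\psi=0$ and $\Gamma_1(a)=\{2a\}$. The function $H\circ\xi/425$ has Lipschitz constant less than 3, and $H(\xi(v))\le405$ for $v\in V$. Consequently $\psi$ has Lipschitz constant at most 11, and
$$|a|\le4,\qquad|a-v|\ge r:=1/200,\qquad|p|\le8\qquad(a\in D,\ p\in\Gamma_1(a),\ v\in V).\tag{6}$$
At the midpoint of two points of $V$, two coordinates of $\xi$ are at least $49.5$. Hence
$$\Phi_1(v)=1,\qquad\Phi_1\big((v+v')/2\big)\ge444.5/425>1.04.\tag{7}$$

We also claim that
$$(p-2v)\cdot(a-v)\ge r^2\qquad(a\in D,\ p\in\Gamma_1(a),\ v\in V).\tag{8}$$
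By convexity of $G_a$ and the inequality $\Phi_1(a)\ge|a|^2$, the left side is at least
$$|a-v|^2+1-G_a(v)/425 .$$
If $G_a(v)\le425$, the claim follows from (6). Otherwise $a$ is exceptional, its second index $j$ is $v$, and $G_a(v)\le602$. The function $(\xi_j-\xi_i)/100$ is then at least $0.99$ at $v$ and at most 0 at $a$. So $|a-v|^2\ge0.99^2/2.02>0.48$. Since $602/425<1.42$, (8) follows.

*c) All generations.* Let $\rho>0$ be a small absolute constant. For a word $\omega=(v_0,\dots,v_{l-1})$ of length $l\ge0$ in the alphabet $V$, put
$$z_\omega=\sum_{j<l}\rho^jv_j,\qquad D_\omega=z_\omega+\rho^lD,\qquad\psi_\omega(a)=\rho^{2l}\psi\big((a-z_\omega)/\rho^l\big).$$
Let $U_\omega$ be the closed ball with centre $z_\omega$ and radius $4\rho^l$. For $\rho<r/8$, the set $D_\omega$ and the balls $U_{\omega v}$, $v\in V$, are disjoint subsets of $U_\omega$. Thus the sets $D_\omega$ are pairwise disjoint, and
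$$\Phi(a)=|a|^2+\sum_\omega\psi_\omega(a)=|a|^2+\sup_\omega\psi_\omega(a)$$
is Lipschitz on $K=U_\emptyset$. Put
$$\Gamma(a)=2z_\omega+\rho^l\,\Gamma_1\big((a-z_\omega)/\rho^l\big)\quad\text{on }D_\omega,\qquad\Gamma(a)=\{2a\}\quad\text{elsewhere}.$$

Let $Z$ be the set of infinite sums $\sum\rho^jv_j$. A point outside $Z$ has a neighbourhood meeting no $D_\omega$ other than the one, if any, which contains it. So (1) holds there. The distance from $D_\omega$ to $Z$ is at least $r\rho^l/2$. Hence $\Phi(a')-|a'|^2=O(|a'-a|^2)$ for $a\in Z$, and (1) holds on $Z$ too.

*d) The system is good.* Take three elements. Suppose first that their points meet at most one set $D_\omega$. At these points $\Phi$ and $\Gamma$ agree with $|a|^2+\psi_\omega$ and its slope system. This function is a rescaled translate of $\Phi_1$ plus an affine function, so two of the elements are concordant.

Otherwise there are elements $(a,p)$, $(a',p')$ with $a\in D_\omega$, $a'\in D_{\omega'}$ and $\omega\ne\omega'$. We show that $(p-p')\cdot(a-a')>0$. Translating and rescaling, we may delete the common initial part of the two words. We may then assume that $\omega'$ begins with a letter $v$, and that $\omega$ is empty or begins with $v'\ne v$. By (6),
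$$a'=v+O(\rho),\qquad p'=2v+O(\rho).$$
If $\omega$ is empty, the product is at least $r^2-O(\rho)$, by (8). In the other case it equals $2|v-v'|^2+O(\rho)$. Both are positive for small $\rho$. By Lemma 1(b), the function (2) is 2-modal.

*e) Defects.* Let two points of $Z$ have a longest common initial word $\omega$, of length $l$. We have $\Phi\ge|a|^2+\psi_\omega$, with equality on $Z$. By (7), their defect is at least
$$(0.04-O(\rho))\rho^{2l}\ge0.02\,\rho^{2l}.$$
Lemma 2 with $\varepsilon=0$ gives (i).

Now choose one point of $Z$ for each initial word of length $L$, where $L$ is the largest integer with $0.02\rho^{2L}>2\varepsilon$. Lemma 2 gives $N_Q(f,\varepsilon)\ge|V|^L$. This proves (ii) with $c=c_1/(4\log(1/\rho))$. ∎

**5. A semi-algebraic function.** One might attribute Theorem 3(i) to the infinitely many modifications made in its proof. However, a single algebraic formula has the same effect.

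Let $\gamma(s)=(s,s^2,s^3)$, and let $K$ be the convex hull of $\gamma([0,1])$. Every point of $K$ lies on a chord of this curve, as recalled below. Define
$$\Phi\big((1-\theta)\gamma(s)+\theta\gamma(t)\big)=(1-\theta)s^4+\theta t^4+\frac{\theta^4(t-s)^4}{30}\qquad(0\le\theta\le\tfrac12).\tag{9}$$

**Theorem 4.** *The function (9) is Lipschitz on $K$. The function $f$ on $R^4$ obtained from it by (2) is semi-algebraic, Lipschitz, strictly increasing and 2-modal. Every family of quasi-convex functions with minimum $f$ has at least the cardinality of the continuum. Moreover $N_Q(f,\varepsilon)\ge c'\varepsilon^{-1/4}$ for small $\varepsilon$, with some cube $Q$ and some $c'>0$.*

*Proof. a) Chords.* For a polynomial $P=\sum_{j\le3}P_jX^j$, write $a[P]=P_0+P_1a_1+P_2a_2+P_3a_3$. Put $\Omega=\{a:a_2>a_1^2\}$. The points of $K\setminus\Omega$ are those of the curve.

By two-point Gaussian quadrature, each $a\in\Omega$ equals $(1-\theta)\gamma(s)+\theta\gamma(t)$ with $s\ne t$ and $0<\theta<1$, uniquely up to exchanging the ends. The nodes $s,t$ are the roots of the monic quadratic $q$ with $a[q]=a[Xq]=0$. Nodes and weights are smooth algebraic functions of $a$. For $a\in K$, the inequalities $a[X(X-t)^2]\ge0$ and $a[(1-X)(X-t)^2]\ge0$ show that $s\in[0,1]$, and likewise $t\in[0,1]$. So $\Phi$ is well defined and semi-algebraic.

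We label the ends so that $\theta\le\frac12$, and write
$$\Phi=\Phi_0+\alpha^4/30,\qquad\alpha=\theta(t-s)=a_1-s .$$
On $\Omega$, the function $\alpha^4$ is the minimum of the two smooth functions $(a_1-s)^4$ and $(a_1-t)^4$. On $K$ we have $\alpha^4\le(a_2-a_1^2)^2$.

For $q=(X-s)(X-t)$, the function $T_{s,t}(a')=a'[X^4-q^2]$ is affine. If $a'$ is represented by $(s',t',\theta')$, then
$$\Phi_0(a')-T_{s,t}(a')=E:=(1-\theta')q(s')^2+\theta'q(t')^2\ge0.\tag{10}$$
Thus $\Phi_0=\max_{s,t\in[0,1]}T_{s,t}$ on $K$. At a point of $\Omega$ with nodes $s,t$, its gradient is $\nabla T_{s,t}$.

Let a dot denote differentiation at $a\in\Omega$ in the direction $a'-a$. Differentiate $a[P]=(1-\theta)P(s)+\theta P(t)$, holding fixed the polynomial $P=(X-s)(X-t)^2$. This gives
$$(1-\theta)(t-s)^2\,\dot s=a'[(X-s)(X-t)^2].\tag{11}$$
Hence $|\nabla s|=O((t-s)^{-2})$ on the convex set $K\cap\Omega$. The active branch of $\alpha^4$ therefore has bounded gradient there. By continuity, $\Phi$ is Lipschitz on $K$.

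*b) Slopes.* For $a\in K\cap\Omega$, let $\Gamma(a)$ consist of the gradient of $\Phi_0+(a_1-s)^4/30$. If $\theta=\frac12$, fix either labelling. For $a=\gamma(s)$, let $\Gamma(a)$ be the convex hull of $\{\nabla T_{s,t}:0\le t\le1\}$. Then (1) holds. At points of the curve this follows from the formula for the directional derivative of a maximum, together with $\alpha^4\le(a_2-a_1^2)^2$.

We attach to each element $(a,p)$ a triple $(s,t,\theta)$ representing $a$. Over $\Omega$ it is the triple already chosen. If $a=\gamma(s)$ and $p$ is a convex combination of vectors $\nabla T_{s,t_l}$, take $\theta=0$ and let $t$ be the same combination of the $t_l$. Since $E$ is convex in $t$, in both cases
$$p\cdot(a'-a)\le\Phi_0(a')-\Phi_0(a)-E+\tfrac{2}{15}\alpha^3\dot\alpha,\tag{12}$$
where the last term is read as 0 if $\theta=0$.

Among three elements, two have triples with $(t-s)(t'-s')\ge0$. We show that these are concordant. Define $E'$ and $\dot\alpha'$ by exchanging the roles of the two elements, and put $M=E+E'$.

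*c) The main inequality.* We claim that
$$\alpha^3\dot\alpha\le\alpha^3(\alpha'-\alpha)+\tfrac12\alpha^2(\alpha'-\alpha)^2+\tfrac72M.\tag{13}$$
This is trivial if $\theta=0$. Otherwise $\dot\alpha=\alpha'-\alpha+\eta$, where $\eta=s'-s-\dot s$. All terms of (13) are invariant under translation of the nodes and homogeneous of degree four in them. We may therefore assume $s=0$ and $t=1$. Then $\alpha=\theta\le\frac12$, $s'\le t'$, and
$$M\ge\tfrac12s'^2(1-s')^2+\tfrac12s'^2t'^2+\theta't'^2(1-t')^2.\tag{14}$$
It follows that
$$s'^2\le4M,\qquad s'^2(2-s')\le8M .$$
Indeed, for $s'\ge0$ we have $(1-s')^2+t'^2\ge(1-s')^2+s'^2\ge\frac12$. For $s'<0$ we have $(1-s')^2\ge1$ and $2-s'\le2(1-s')^2$.

By (11) and $\alpha'=\theta'(t'-s')$,
$$\begin{aligned}(1-\theta)\eta&=(1-\theta)s'-(1-\theta')s'(1-s')^2-\theta't'(1-t')^2\\&=s'(\alpha'-\alpha)+\big[\theta's'^2+(1-\theta')s'^2(2-s')\big]+J,\end{aligned}$$
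where $J=\theta'(1-t')(s'-t'+t'^2)$. The bracket is at most $8M$. To bound $J$ we use (14) in two cases:

- If $t'\ge\frac12$, then $J\le\theta'|1-t'|\,|s'|\le2\sqrt M\cdot2\sqrt M=4M$.
- If $t'<\frac12$, then $s'\le t'$ gives $J\le\theta'(1-t')t'^2\le2M$.

Hence $\eta\le4|\alpha'-\alpha|\sqrt M+24M$. As $\alpha\le\frac12$,
$$\alpha^3\eta\le\alpha|\alpha'-\alpha|\sqrt M+3M\le\tfrac12\alpha^2(\alpha'-\alpha)^2+\tfrac72M,$$
which proves (13).

*d) Conclusion.* Since $\alpha\alpha'\ge0$, we have $(\alpha^3-\alpha'^3)(\alpha-\alpha')\ge(\alpha^2+\alpha'^2)(\alpha-\alpha')^2$. Adding (12) to its counterpart, and using (13) for both elements, we obtain
$$(p-p')\cdot(a-a')\ge\tfrac1{15}\big[M+(\alpha^2+\alpha'^2)(\alpha-\alpha')^2\big].$$

Suppose the right side vanishes. Then $\alpha=\alpha'$, $s'\in\{s,t\}$ and $s\in\{s',t'\}$. If $s\ne s'$, this would give $(t-s)(t'-s')<0$, so $s=s'$. If $\alpha=0$, both points equal $\gamma(s)$. If $\alpha\ne0$, then $E=0$ gives $t'=t$, and so $\theta'=\theta$. In either case $a=a'$ and $B=B'=0$.

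The system is therefore good, and Lemma 1(b) applies. The function (2) is semi-algebraic by the Tarski–Seidenberg theorem. Finally, the pair $\gamma(s),\gamma(t)$ has defect $(t-s)^4/480$. Apply Lemma 2 to the whole curve, and then to equally spaced points on it. ∎

REMARK. We do not know the least number of variables in which a semi-algebraic 2-modal function can require a continuum of pieces, nor the best constant $c$ in Theorem 3.

## APPLICATIONS

**6. Social welfare functions.** Let $y_{[1]}\le y_{[2]}\le y_{[3]}$ be the three lowest utility levels in a society of $m\ge3$ members. Changing signs in Theorem 2 gives a counterpart of [4, Theorem 4].

**Corollary 1.** *The anonymous, increasing aggregation function*
$$W(y)=\min\{3y_{[1]}+6y_{[2]}+1,\ \ 4y_{[1]}+4y_{[2]}+y_{[3]}\}$$
*yields at most two locally maximal welfare levels, for all concave utilities and every convex set of allocations. It is not the maximum of fewer than $m$ quasi-concave functions.*

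Thus a planner may, in some situations, give more weight to the second worst-off member than to the worst-off, at the cost of one additional locally optimal level. This cost does not grow with the size of the society.

**7. Non-linear, non-convex programming.** A set has a *mixed-integer convex formulation* with $l$ integer variables if it is a projection of the set of those points of a convex set whose last $l$ coordinates are integers.

**Corollary 2.** *For the functions of Theorems 3 and 4, the set $\{f\le0\}$ has no mixed-integer convex formulation. For the function of Theorem 3 and small $\varepsilon$, any formulation of a set lying between $Q\cap\{f\le0\}$ and $\{f\le\varepsilon\}$ has at least $cm\log_2(1/\varepsilon)$ integer variables.*

*Proof.* We use the parity argument of Lubin, Vielma and Zadik [9]. Among more than $2^l$ points of the set, two have lifts whose integer coordinates agree modulo 2. Their midpoint then belongs to the set.

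The proofs above provide infinitely many zeros of $f$ with $f>0$ at all midpoints. In Theorem 3 they also provide at least $\varepsilon^{-cm}$ zeros in $Q$ with $f>2\varepsilon$ at all midpoints. ∎

**8. Stochastic programming.** Call a constraint *decisive* if its removal strictly lowers the optimal value. A feasible convex program in $n$ variables has at most $n$ decisive constraints, and this is the basis of the scenario method of Calafiore and Campi [5]. Related bounds are known for finite unions of convex sets [2]. By Theorems 3 and 4, a $k$-modal function need not reduce to finitely many convex pieces. A bound holds nevertheless.

**Theorem 5.** *Let $f$ be continuous and $k$-modal, and let $u$ be continuous and admissible on a compact convex set $X\subset R^n$. Consider minimizing $F=f\circ u$ on $X$ subject to finitely many closed convex constraints. If the program is feasible, at most $kn$ of these constraints are decisive.*

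*Proof.* We relax constraints one at a time, as Bell [3] does for integer programs. Let $x^0$ be optimal, and let the decisive constraints be numbered $1,\dots,s$, with $s\ge1$. Choose $x^i\in X$ satisfying all constraints but the $i$-th, with $F(x^i)<F(x^0)$. Put $\tau=\max_{i\ge1}F(x^i)$.

The polytopes $\operatorname{co}\{x^j:0\le j\le s,\ j\ne i\}$, $1\le i\le s$, intersect inside the feasible set. Write each as a finite intersection of half-spaces. From all these half-spaces choose a minimal subfamily
$$a_l\cdot x\le b_l^0\qquad(l=1,\dots,L)$$
on whose intersection with $X$ we have $F>\tau$. Each half-space contains $x^0$ and excludes at most one $x^i$. Hence $L\ge s$.

For $b\ge b^0$, let $w(b)$ be the minimum of $F$ on $X(b)=\{x\in X:a_l\cdot x\le b_l\text{ for all }l\}$. The function $w$ is lower semicontinuous by compactness. It is continuous where $b>b^0$ in every coordinate, since $x^0$ then satisfies all the inequalities strictly. By minimality, raising any one $b_l$ far enough makes $w\le\tau$.

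Call $b$ *generic* if no $n+1$ of the hyperplanes $a_l\cdot x=b_l$ have a common point. The non-generic vectors form a finite union of proper linear subspaces.

Start with a generic $b>b^0$ for which $w(b)>\tau$. Choose a minimizer on $X(b)$, and freeze the at most $n$ inequalities active there. If an unfrozen inequality remains, raise its right side so that $w$ strictly decreases but stays above $\tau$. An open interval of values achieves this, and only finitely many of them are non-generic, so we can keep $b$ generic. Choose a new minimizer, freeze its active inequalities too, and continue.

Earlier minimizers remain local minimizers, since only inequalities inactive at them are moved. If $L>kn$, the process produces $k+1$ distinct local minimum values on one convex set $X(b)$. This contradicts $k$-modality. ∎

**Corollary 3.** *With $f,u,X$ as in Theorem 5, let $g(x,b)$ be continuous and concave in $x$. Let $b,b^1,\dots,b^N$ be independent, identically distributed random vectors. Assume that, almost surely, the $N+1$ corresponding constraints $g(x,\cdot)\ge0$ have a common solution in $X$, and $F$ has a unique minimizer $x_N$ subject to $g(x,b^j)\ge0$, $j=1,\dots,N$. Then, with probability taken over all $N+1$ vectors,*
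$$P\{g(x_N,b)\ge0\}\ge1-\frac{kn}{N+1}.$$

*Proof.* We argue as in [5]. If $x_N$ violates the constraint belonging to $b$, uniqueness makes that constraint decisive among all $N+1$. By symmetry and Theorem 5, this has probability at most $kn/(N+1)$. ∎
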